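# A short proof of the Ng–Tan error bound theorem for regularized gap functions

Claude

*Autonomous unpublished manuscript*

**Abstract** For a variational inequality with a strongly monotone, locally Lipschitz map on a closed convex subset of $R^n$, Ng and Tan proved an estimate for the Clarke–Rockafellar derivative of the regularized gap function and a global error bound for its square root. We prove both statements, with the best possible constant, from the projection inequality and a completion of squares. The proof uses no measure theory, subdifferential calculus or variational principle. Under the same assumptions we show that their Armijo method converges linearly. We also recover, by a separate short argument, their derivative formula for sets with nonempty interior.

**Keywords** Variational inequality · Strong monotonicity · Regularized gap function · Error bound · Descent method

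**Mathematics Subject Classification** 49J40 · 49J52 · 90C33

## 1 Introduction

Let $P\subset R^n$ be nonempty, closed and convex, and let $F:P\to R^n$ be locally Lipschitz. The problem VIP$(F,P)$ asks for a point $x^*\in P$ with

$$\langle F(x^*),x-x^*\rangle\ge 0\quad\forall x\in P. \tag{1}$$

For $\gamma>0$, Fukushima's regularized gap function [5] is given on $P$ by

$$f_\gamma(\tau):=\max_{x\in P}\Psi(x,\tau),\qquad \Psi(x,\tau):=\langle F(\tau),\tau-x\rangle-\frac\gamma2\|\tau-x\|^2. \tag{2}$$

The maximizer is $\pi_\gamma(\tau):=\mathrm{Proj}_P(\tau-F(\tau)/\gamma)$. We write $\overline f_\gamma$ for the extension of $f_\gamma$ by $+\infty$ outside $P$. Suppose that $F$ is strongly monotone with modulus $\lambda>0$:

$$\langle F(z)-F(y),z-y\rangle\ge\lambda\|z-y\|^2\quad\forall y,z\in P. \tag{3}$$

For a continuous map satisfying (3), problem (1) has exactly one solution $x^*$ [4, Theorem 2.3.3]. The main theorem of Ng and Tan [12, Theorem 2], which extends work of Huang and Ng [6] on smooth maps, states that

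$$\overline f_\gamma^{\,\uparrow}\left(\tau,\frac{\pi_\gamma(\tau)-\tau}{\|\pi_\gamma(\tau)-\tau\|}\right)\le-2\iota\sqrt{f_\gamma(\tau)}\quad\forall\tau\in P\setminus\{x^*\} \tag{4}$$

and

$$\iota\,\|\tau-x^*\|\le\sqrt{f_\gamma(\tau)}\quad\forall\tau\in P. \tag{5}$$

Here the arrow denotes the Clarke–Rockafellar derivative, and $\iota:=\min\{\sqrt\lambda/2,\ \lambda/\sqrt{2\gamma}\}$ is the constant written $\iota_\lambda(\gamma/2)$ in [12]. Their proof extends Clarke's theorem on max-functions to constrained domains, derives an exact formula for $\overline f_\gamma^{\,\uparrow}$, and estimates it in three cases. An abstract error bound theorem then leads from (4) to (5).

Other authors have also treated nonsmooth $F$. Xu [15] computed the Clarke subdifferential of $f_\gamma$ in terms of the generalized Jacobian of $F$. Li, Meng and Yang [10, Sect. 3.1], for $F$ defined on all of $R^n$, find the subderivative by a direct comparison of maximizers and reach Xu's formula through coderivatives. Descent methods were studied by Konnov [7] and by Panicucci, Pappalardo and Passacantando [13].

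Our proof of (4) does not differentiate $F$ in any sense. It rests on one inequality between the values of $f_\gamma$ at two points, valid for an arbitrary map (Lemma 1). The remainder in that inequality is explicit, so the estimate is uniform in the base point. This uniformity is what both the Clarke–Rockafellar derivative and the line search require, and it makes a subdifferential formula unnecessary.

The ingredients are classical. Lemma 1 is weak duality for the projection problem, in the spirit of the description of gap functions by conjugates in [2, 9]. For (5) we evaluate $\Psi(\cdot,\tau)$ at one point of the segment $[\tau,x^*]$. The choice of the endpoint $x^*$, which gives an error bound when $\gamma<2\lambda$, goes back at least to Taji, Fukushima and Ibaraki [14]. Moving the test point along the segment is a standard device (see, e.g., [11]), which to our recollection also occurs in the work of Konnov and Pinyagina on gap functions (cf. [8]). We claim no priority for that half of the argument. Our contribution is the route through Lemma 1 to (4) and to the other results of [12].

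Section 2 fixes notation and Sect. 3 proves the two-point inequality. In Sect. 4 we obtain (4) and (5) with the optimal constant, which completes the proof of the main theorem. The last two sections apply the same inequality to the convergence theorem and the derivative formula of [12].

## 2 Notation and preliminaries

Fix $\gamma>0$ and write $f,\overline f,\pi$ for $f_\gamma,\overline f_\gamma,\pi_\gamma$. For $y\in P$ put

$$\omega(y):=\pi(y)-y,\qquad \nu(y):=F(y)+\gamma\omega(y),\qquad s(y):=-\langle\nu(y),\omega(y)\rangle .$$

These functions are continuous on $P$. The inequality characterizing the projection $\pi(y)$ reads

$$\langle\nu(y),x-\pi(y)\rangle\ge0\quad\forall x\in P. \tag{6}$$

Evaluating $\Psi(\pi(y),y)$, and taking $x=y$ in (6), we get

$$f(y)=s(y)+\frac\gamma2\|\omega(y)\|^2,\qquad s(y)\ge0. \tag{7}$$

Thus $f$ is continuous and nonnegative on $P$. If $\omega(y)=0$, then (6) says that $y$ solves (1).

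Since $f$ is continuous on $P$, the definition of the Clarke–Rockafellar derivative of $\overline f$ at $\tau\in P$ takes the form

$$\overline f^{\,\uparrow}(\tau,v)=\lim_{\varepsilon\downarrow0}\ \limsup_{P\ni y\to\tau,\ t\downarrow0}\ \inf_{\|u-v\|\le\varepsilon}\frac{\overline f(y+tu)-f(y)}{t}. \tag{8}$$

If $u(y)\to v$ as $y\to\tau$ in $P$, then for each $\varepsilon$ the vector $u(y)$ is eventually admissible in the infimum. Hence

$$\overline f^{\,\uparrow}(\tau,v)\le\limsup_{P\ni y\to\tau,\ t\downarrow0}\frac{\overline f(y+tu(y))-f(y)}{t}. \tag{9}$$

When (3) holds we use the constants

$$a:=\min\{1,\lambda/\gamma\},\qquad b:=\lambda-\frac{a\gamma}2,\qquad c:=\sqrt{ab}. \tag{10}$$

As $b\ge\lambda/2$, we have $c^2\ge\min\{\lambda/2,\ \lambda^2/(2\gamma)\}$, and so $c\ge\iota$.

## 3 Regularized gap functions

The first lemma uses neither monotonicity nor continuity of $F$.

**Lemma 1** *Let $y,z\in P$ and $\Delta:=F(z)-F(y)$. Then*

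$$f(z)-f(y)\le\langle\nu(y),z-y\rangle-\langle\Delta,\omega(y)\rangle+\frac{\|\Delta\|^2}{2\gamma}. \tag{11}$$

*Proof* Write $\omega,\nu,s$ for the values at $y$. For each $x\in P$,

$$\begin{aligned}
\Psi(x,z)&=\langle\nu,z-x\rangle+\Big(\langle\Delta-\gamma\omega,z-x\rangle-\frac\gamma2\|z-x\|^2\Big)\\
&\le\langle\nu,z-\pi(y)\rangle+\frac{\|\Delta-\gamma\omega\|^2}{2\gamma}\\
&=\langle\nu,z-y\rangle+s+\frac\gamma2\|\omega\|^2-\langle\Delta,\omega\rangle+\frac{\|\Delta\|^2}{2\gamma}.
\end{aligned}$$

In the second line we applied (6) to the first term and completed the square in the second. Now maximize over $x$ and use (7). □

**Lemma 2** *Assume (3). Let $y\in P$, $0<t\le1$ and $z:=y+t\omega(y)\in P$. If $\|F(z)-F(y)\|\le L\|z-y\|$, then*

$$f(z)-f(y)\le-t\big(af(y)+b\|\omega(y)\|^2\big)+\frac{L^2}{2\gamma}\|z-y\|^2, \tag{12}$$

*and consequently*

$$f(z)-f(y)\le-2c\sqrt{f(y)}\,\|z-y\|+\frac{L^2}{2\gamma}\|z-y\|^2. \tag{13}$$

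*Proof* Keep the preceding notation. In (11) we have $\langle\nu,z-y\rangle=-ts$, while $\langle\Delta,\omega\rangle\ge t\lambda\|\omega\|^2$ by (3). Both assertions therefore follow from

$$s+\lambda\|\omega\|^2\ \ge\ as+\lambda\|\omega\|^2\ =\ af(y)+b\|\omega\|^2\ \ge\ 2c\sqrt{f(y)}\,\|\omega\|,$$

which holds by (7), (10) and the arithmetic–geometric mean inequality. □

## 4 Error bounds

**Theorem 1** *Let $F$ be locally Lipschitz on $P$ and satisfy (3). Let $\gamma>0$, and let $c$ be given by (10). Then*

$$\overline f^{\,\uparrow}\left(\tau,\frac{\omega(\tau)}{\|\omega(\tau)\|}\right)\le-2c\sqrt{f(\tau)}\quad\forall\tau\in P\setminus\{x^*\} \tag{14}$$

*and*

$$c\,\|\tau-x^*\|\le\sqrt{f(\tau)}\quad\forall\tau\in P. \tag{15}$$

*In particular, since $c\ge\iota$, (4) and (5) hold.*

*Proof* Let $\tau\ne x^*$, so that $\omega(\tau)\neq0$, and let $L$ be a Lipschitz constant for $F$ near $\tau$. For $y\in P$ near $\tau$ put $u(y):=\omega(y)/\|\omega(y)\|$. For all $(y,r)$ close enough to $(\tau,0)$ with $r>0$, the point $z=y+ru(y)$ lies on the segment $[y,\pi(y)]$, and (13) gives

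$$\frac{f(y+ru(y))-f(y)}{r}\le-2c\sqrt{f(y)}+\frac{L^2r}{2\gamma}.$$

Letting $y\to\tau$ and $r\downarrow0$, we obtain (14) from (9).

Next let $\tau\in P$ and $d:=\tau-x^*$. By (3) and (1),

$$\langle F(\tau),d\rangle\ge\langle F(x^*),d\rangle+\lambda\|d\|^2\ge\lambda\|d\|^2.$$

Since $0<a\le1$, the point $\tau-ad$ belongs to $P$. Hence

$$f(\tau)\ge\Psi(\tau-ad,\tau)\ge\Big(a\lambda-\frac{\gamma a^2}2\Big)\|d\|^2=c^2\|d\|^2,$$

which is (15). □

*Remark 1* We have $c^2=\lambda-\gamma/2$ for $\gamma\le\lambda$ and $c^2=\lambda^2/(2\gamma)$ for $\gamma\ge\lambda$. Thus $c>\iota$ exactly when $\gamma<2\lambda$. For no pair $\lambda,\gamma$ can $c$ be increased in either inequality. Indeed, take $P=[0,\infty)$ and $F(x)=\lambda x$. Then $x^*=0$, $\omega(\tau)=-a\tau$ and $f(\tau)=c^2\tau^2$, so (14) and (15) are equalities.

*Remark 2* Replace $\frac12\|\tau-x\|^2$ in (2) by a function $\theta$ with $0\le\theta(x,\tau)\le A\|x-\tau\|^2$, where $A>0$, and the maximum by a supremum. As observed in [12], the resulting function dominates $f_{2\gamma A}$. So (15), applied with parameter $2\gamma A$, also gives [12, Theorem 3].

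## 5 A descent method

Assume (3), and fix $\rho\in(0,1)$ and $\sigma\in(0,c)$. The method of [12, Sect. 6] is the case $\sigma=\iota/2$ of the following.

**Algorithm**

*Step 1.* Choose $\tau_0\in P$ and put $k=0$.

*Step 2.* Stop if $f(\tau_k)=0$. Otherwise put $\omega_k:=\omega(\tau_k)$.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$\sqrt{f(\tau_k+t\omega_k)}-\sqrt{f(\tau_k)}\le-\sigma t\|\omega_k\|. \tag{16}$$

Put $\tau_{k+1}:=\tau_k+t_k\omega_k$, increase $k$ by one, and go to Step 2.

The next result contains [12, Theorem 4] and adds a rate.

**Theorem 2** *Under the assumptions of Theorem 1, Step 3 is well defined. Either the algorithm stops at $x^*$, or there is $q\in(0,1)$ such that, for all $k$,*

$$f(\tau_{k+1})\le qf(\tau_k)\qquad\text{and}\qquad\|\tau_k-x^*\|\le c^{-1}q^{k/2}\sqrt{f(\tau_0)}.$$

*Proof* By (15), the algorithm can stop only at $x^*$, and the set $S:=\{y\in P:f(y)\le f(\tau_0)\}$ is compact. The segments $[y,\pi(y)]$ with $y\in S$ therefore lie in a compact subset of $P$, on which $F$ has a Lipschitz constant $L>0$. Put

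$$\bar t:=\min\{1,\ (2\gamma)^{3/2}(c-\sigma)/L^2\}.$$

Let $y\in S$ with $f(y)>0$, let $0<t\le\bar t$, and put $z:=y+t\omega(y)$. By (7), $\|z-y\|\le t\sqrt{2f(y)/\gamma}$. The last term of (13) is thus at most $2(c-\sigma)\sqrt{f(y)}\,\|z-y\|$. By concavity of the square root,

$$\sqrt{f(z)}-\sqrt{f(y)}\le\frac{f(z)-f(y)}{2\sqrt{f(y)}}\le-\sigma\|z-y\|.$$

By induction, Step 3 is well defined, the iterates stay in $S$, and $t_k\ge\rho\bar t$.

Write $f_k:=f(\tau_k)$. From (16),

$$\sigma^2\|\tau_{k+1}-\tau_k\|^2\le\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big)^2\le f_k-f_{k+1}.$$

Inserting this in (12), with $M:=L^2/(2\gamma\sigma^2)$, we get

$$a\rho\bar t\,f_k\le(1+M)(f_k-f_{k+1}).$$

The first inequality of the theorem follows with $q:=1-a\rho\bar t/(1+M)$, and the second then follows from (15). □

*Remark 3* For a related line search method, Alshahrani [1, Theorem 5.7] obtains a linear rate when $F$ is also of class $C^{1,1}$ and the regularization parameter lies in a range that makes the projection step a contraction. Theorem 2 allows nonsmooth $F$ and every $\gamma>0$.

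## 6 Directional derivatives

The exact formula [12, Theorem 1] was not needed above, but it too follows from Lemma 1. In this section we drop (3) and assume, as in [12], that $\operatorname{int}P\ne\emptyset$. Let $E$ be the set of points of $\operatorname{int}P$ where $F$ is differentiable, and let $\nabla F$ denote the transposed Jacobian.

Since the formula involves $\nabla F$, we now need Rademacher's theorem: a locally Lipschitz map on an open subset of $R^n$ is differentiable almost everywhere. It implies that $E$ is dense in $P$. As $\nabla F$ is bounded on $E$ near each $\tau\in P$, the set

$$D(\tau):=\Big\{\lim_{k\to\infty}\nabla F(y_k)\,\omega(\tau):\ y_k\in E,\ y_k\to\tau\Big\}$$

is nonempty and compact. In the proof below, the Fubini argument is Clarke's [3, Theorem 2.5.1], and the choice of $u(y)$ is taken from [12].

**Theorem 3** *Let $F$ be locally Lipschitz on $P$, and let $\operatorname{int}P\neq\emptyset$. Let $\tau\in P$, and suppose that $\tau+\beta v\in P$ for some $\beta>0$. Then*

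$$\overline f^{\,\uparrow}(\tau,v)=\max_{\xi\in D(\tau)}\langle\xi,-v\rangle+\langle F(\tau)+\gamma\omega(\tau),v\rangle. \tag{17}$$

*Proof* Put $h(y):=\langle\nu(\tau),y\rangle-\langle F(y),\omega(\tau)\rangle$, and let $K$ be a Lipschitz constant for $h$ near $\tau$. The right side of (17) equals

$$m:=\limsup_{E\ni y\to\tau}\langle\nabla h(y),v\rangle.$$

Let $\varepsilon>0$. For a small enough open ball $B$ centred at $\tau$, we have $\|\nabla h\|\le K$ and $\langle\nabla h,v\rangle\le m+\varepsilon$ on $B\cap E$, and

$$\big|f(z)-f(y)-\big(h(z)-h(y)\big)\big|\le\varepsilon\|z-y\|\quad\forall y,z\in B\cap P. \tag{18}$$

Indeed, (11) gives (18) without the absolute value, because $\nu$ and $\omega$ are continuous and $F$ is Lipschitz near $\tau$. Exchanging $y$ and $z$ gives the other sign.

We also have

$$h(z)-h(y)\le\sup_{x\in B\cap E}\langle\nabla h(x),z-y\rangle\quad\forall y,z\in B\cap P. \tag{19}$$

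For distinct $y,z\in B\cap\operatorname{int}P$, Fubini's theorem shows that almost every small translate of $[y,z]$ lies in $B\cap E$ up to a set of length zero. Integrating along such translates and letting the translation tend to zero proves (19) for these points. The general case follows because both sides are continuous in $(y,z)$.

Put $u(y):=v+(\tau-y)/\beta$. For $y\in P$ and $0<t\le\beta$, the point $y+tu(y)$ lies on $[y,\tau+\beta v]\subset P$. For $y$ near $\tau$ and small $t$, (18) and (19) give

$$\frac{f(y+tu(y))-f(y)}t\le m+\varepsilon+K\|u(y)-v\|+\varepsilon\|u(y)\|.$$

Applying (9) and then letting $\varepsilon\downarrow0$, we get $\overline f^{\,\uparrow}(\tau,v)\le m$.

Conversely, each $y\in B\cap E$ is an interior point of $P$ at which $h$ is differentiable. So (18) yields

$$\liminf_{t\downarrow0}\inf_{\|u-v\|\le\varepsilon}\frac{\overline f(y+tu)-f(y)}t\ge\langle\nabla h(y),v\rangle-\varepsilon(K+\|v\|+\varepsilon).$$

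Letting $y\to\tau$ in $E$, we see that the upper limit in (8) is at least $m-\varepsilon(K+\|v\|+\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $\overline f^{\,\uparrow}(\tau,v)\ge m$. □
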